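# The Lifetime of a Basis in Robust Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

In robust streaming PCA, a rank-$k$ signal of strength at least $\delta$ in $\mathbb R^p$ drifts by at most $\Gamma$ per step and is observed in noise of variance $\sigma^2$. Its subspace can be tracked indefinitely when the drift is small. We ask how long one can follow a *basis* that is given at time zero and carried along by principal rotations. We assume Gaussian data, a bounded condition number and known parameters.

For $k\ge2$, under an explicit smallness condition on $\Gamma$ and after a burn-in, the minimax rotation error at time $T$ has order
$$\min\{1,(T/T_*)^{4/5}\},\qquad T_*=\Big(\frac\delta\Gamma\Big)^{3/2}(kp)^{-1/4}\Big(\frac{\delta^2}{\sigma^2(\sigma^2+\delta)}\Big)^{1/2}.$$
There are no logarithmic factors, and one pass with $O(pk)$ memory attains the rate. The orientation of the basis lasts exponentially longer. For fixed $k,\delta,\sigma$, as $\Gamma\to0$ with $p\Gamma\to0$, it is lost at the sharp threshold $\log T\sim(\pi\delta/\Gamma)\log\cosh\big(\tfrac14\log(1+\delta/\sigma^2)\big)$.

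## 1 Introduction

Bienstock, Jeong, Shukla and Yun [1] study independent observations
$$x_t\sim\mathcal N(0,\;A_tA_t^\top+\sigma^2I),\qquad A_t\in\mathbb R^{p\times k},\tag{1}$$
whose signal covariance moves within a temporal uncertainty set. They show that the error of estimating $\mathrm{ran}(A_T)$ settles at a plateau of order $\Gamma^{1/3}$.

A user of PCA often needs coordinates as well as a subspace. Factors that were named last year should keep their names today. The usual way to arrange this is to rotate each new basis to lie as close as possible to the previous one, as is done for word embeddings in [2]. Applied to the true subspaces, this rule composes the principal rotations that appear in the lower bound of [1].

The resulting basis depends on the entire path. A subspace that goes around a loop returns to itself, but its basis returns rotated. Errors in the basis can therefore accumulate while the subspace is being tracked accurately. We determine how fast they must accumulate.

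1. **(Lower bound; Section 4.)** For $k\ge2$, under Assumption 1 and after a burn-in, every estimator has rotation error $\Omega(\min\{1,(T/T_*)^{4/5}\})$. The lifetime $T_*$ scales as $\Gamma^{-3/2}$. The noisy power method with the block size of [1] loses the basis by time $O(\Gamma^{-4/3})$, however its iterates are post-processed.
2. **(Algorithm; Section 5.)** Under the same conditions, a streaming algorithm with two block sizes matches the lower bound in $T,p,k,\sigma,\delta$ and $\Gamma$. It does so even when its short blocks hold too few samples to estimate the subspace.
3. **(Orientation; Section 6.)** For fixed rank and signal-to-noise ratio, and $p=o(1/\Gamma)$, we find the exact exponent of the time at which orientation is lost. For $k=1$, orientation is the only information that a basis adds to its span.

**Notation.** We write $\|\cdot\|$ for the operator or Euclidean norm and $s_i(\cdot)$ for the $i$-th singular value. A *frame* is a $p\times k$ matrix with orthonormal columns. For frames, $d(U,V)=\|UU^\top-VV^\top\|$. The polar factor is $\mathrm{pol}(Y)=Y(Y^\top Y)^{-1/2}$; for rank-deficient $Y$ we take any polar factor. For a projector $P$, put $P^\perp=I-P$. Positive constants $c,C$ depend only on the condition number $\mu$ of Definition 1.

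## 2 Related work

**Streaming PCA.** The block and noisy power methods were analyzed for stationary data in [3, 4] and under drift in [1]. These guarantees concern subspaces. The slow part of our algorithm is a shifted, delayed form of this method.

**Holonomy.** The rotation acquired by a transported eigenspace is the geometric phase of [5, 6]. Zhang [7] studies the discretization error of this transport when the subspaces are known exactly. Estimators built from polar factors of successive overlaps, with perturbation analyses, appear in [8, 9]. We know of no published minimax rate for the transported basis in model (1).

**Quadratic functionals.** To leading order, the rotation produced by a small loop is its signed area, which is a quadratic functional of the path. Bickel and Ritov [10] and Donoho and Nussbaum [11] found the slow rates for such functionals. Our exponent $2/5$ in the noise level is what their theory suggests for half a derivative of a Lipschitz function. We borrow undersmoothing from that literature and the mixture method from [12]. Here the functional is a noncommutative product over a long horizon, and both $p$ and $k$ may grow.

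**Cycle slips.** Loss of orientation resembles a cycle slip in a phase-locked loop [13]. Our threshold concerns the best estimator against worst-case drift.

## 3 Mathematical framework

Let $p>2k$, $\sigma>0$, $0<\Gamma<\delta$ and $\mu\ge2$.

**Definition 1** ([1]). The set $\mathrm{Tu}(\delta,\Gamma)$ consists of the sequences $(A_t)_{t=0}^T$ for which $M_t=A_tA_t^\top$ satisfies
$$\delta\le s_k(M_t)\le s_1(M_t)\le\mu\delta,\qquad\|M_t-M_{t-1}\|\le\Gamma.$$
We call such sequences *admissible*. The projector onto $\mathrm{ran}(A_t)$ is $P_t$.

**Definition 2.** Given a frame $U_0$ spanning $\mathrm{ran}(A_0)$, the *transported frame* is
$$U_t=\mathrm{pol}(P_tU_{t-1}).$$
It is the frame of $\mathrm{ran}(A_t)$ closest to $U_{t-1}$ in Frobenius norm. The *twist* of an estimated frame $\hat U$ is
$$\tau(\hat U)=\|\mathrm{pol}(U_T^\top\hat U)-I\|,$$
with $\tau=2$ if $U_T^\top\hat U$ is singular. The minimax twist is
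$$\mathcal R^*(T)=\inf_{\hat U}\ \sup_{\mathrm{Tu}(\delta,\Gamma)}\mathbb E\,\tau(\hat U).$$
Estimators know $U_0$ and the parameters. They may randomize and may store all the data.

The twist is the part of the error that subspace distance misses: $\|\hat U-U_T\|\le\tau(\hat U)+\sqrt2\,d(\hat U,U_T)$.

We use the scales
$$\gamma=\frac\Gamma\delta,\quad v=\frac{\sigma^2(\sigma^2+\delta)}{\delta^2},\quad\epsilon=(\gamma pv)^{1/3},\quad T_c=\frac\epsilon\gamma,\quad T_*=\frac{\gamma^{-3/2}}{(kpv^2)^{1/4}}.$$
Here $\epsilon$ and $T_c$ are the plateau and the critical time of [1]. We also put
$$r=(T/T_*)^{4/5},\quad\bar B=\Big(\frac{kpv^2}{T\gamma^4}\Big)^{1/5},\quad B_*=\Big(\frac{\sqrt{kp}\,v}\gamma\Big)^{1/2},\quad\bar v=\max\{1,v\}.$$

**Assumption 1.** For a sufficiently small $c_0=c_0(\mu)>0$,
$$\gamma pv\le c_0\qquad\text{and}\qquad\gamma\big(k+\log(1/\gamma)\big)^2\le c_0\sqrt{kp}\,v.$$

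The first condition says that the plateau is small. The second excludes nearly noiseless data. When $\sigma^2\ge\delta$, it follows from the first condition with a smaller constant.

## 4 Minimax lower bound

**Theorem 1 (Lower bound).** *Let $k\ge2$ and $T\ge4T_c$. Under Assumption 1,*
$$\mathcal R^*(T)\ge c\min\{1,(T/T_*)^{4/5}\}.$$
*This remains true if the estimator is promised that $\mathrm{ran}(A_T)=\mathrm{ran}(A_0)$.*

The adversary moves the subspace around one small loop every $B$ steps. Each loop rotates the frame by about $(B\gamma)^2$, for a total of $TB\gamma^2$. Each loop also tilts the subspace toward a fresh random direction. The rotation does not depend on that direction, so the rotations add up while the first-order evidence for them averages out. The plane of rotation stays hidden for $B$ up to order $\bar B$.

A second obstruction applies to block algorithms.

**Theorem 2 (Block sums).** *Let $k\ge2$ and $3\le B\le T$. Suppose an estimator uses each complete block of $B$ consecutive samples only through its sum $\sum x_tx_t^\top$. Then its worst-case expected twist is at least $c\min\{1,TB\gamma^2\}$.*

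The noisy power method of [1] has $B\gtrsim T_c$. Any alignment of its iterates therefore has worst-case twist of constant order by time $1/(\gamma\epsilon)$. The optimal lifetime $T_*$ is longer by the factor $\epsilon^{-1/2}(p/k)^{1/4}$. Both theorems are proved in Appendix B.

## 5 Convergence analysis

Theorem 2 forces a rate-optimal block method to use blocks of length $O(\bar B)$. Such blocks can be too short for PCA, which needs about $pv$ samples. Indeed, at $T=T_*$ we have $\bar B/(pv)=(k/p)^{1/4}\epsilon^{-3/2}$, which may be arbitrarily small.

We therefore multiply each short-block covariance by a slowly updated frame, called the *pilot*. We then pass the basis along using inner products between different blocks.

> **Algorithm 1 (Two-scale power method).**
>
> 1. Set $B=\lceil\bar B\rceil$, $L=2\lfloor T/(2B)\rfloor$ and $q=\lceil T_c/B\rceil$. Divide the first $LB$ samples into short blocks of length $B$. Group every $q$ short blocks into a long block.
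> 2. Initialize $F=V_{(1)}=V_{(2)}=U_0$.
> 3. For $\ell=1,\dots,L$, with short block $\ell$ lying in long block $i$:
>    - Set $V=V_{(i)}$ and $Y_\ell=\frac1B\sum_{t=(\ell-1)B+1}^{\ell B}(x_tx_t^\top-\sigma^2I)V$.
>    - If $\ell$ is even, set $F\leftarrow Y_\ell(Y_{\ell-1}^\top Y_\ell)^{-1}Y_{\ell-1}^\top F$, using the pseudoinverse if necessary.
>    - If $\ell=iq$, set $V_{(i+2)}=\mathrm{pol}(Y_{\ell-q+1}+\dots+Y_\ell)$.
> 4. Output $\hat U=V\,\mathrm{pol}(V^\top F)$.

With running sums, the algorithm stores $O(pk)$ numbers. The update of $F$ enforces $Y_{\ell-1}^\top(F_{\rm new}-F_{\rm old})=0$, which is a midpoint rule for the transport equation $U^\top\dot U=0$. It depends only on the column spaces of the $Y_\ell$. The following lemma describes those spaces.

**Lemma 1 (One block).** *Let $\delta=1$, let Assumption 1 hold, and let $B_*\le n\le3T_c$. Write $n$ consecutive samples as $x_t=A_th_t+\sigma g_t$, with independent standard Gaussian $h_t,g_t$. Let $U$ be the transported frame at the last sample.*

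*There is a set of regular values of $(h_t)$, of probability at least $1-Ce^{-cn}$, with the following property. Condition on regular $(h_t)$, fix a frame $V$ with $d(V,U)\le1/2$, and put $Y=\frac1n\sum(x_tx_t^\top-\sigma^2I)V$. Then there are a deterministic matrix $\Delta$ and a random matrix $\Xi$ such that*
$$U^\top\Delta=U^\top\Xi=0,\qquad\|\Delta\|\le Cn\gamma,\qquad\mathbb E\,e^{y^\top\Xi w}\le e^{C(v/n)\|y\|^2\|w\|^2}\quad\forall y,w.\tag{2}$$
*On an event $\mathcal G$ of probability at least $1-Ce^{-cn/\bar v}$, we have $Y=(U+\Delta+\Xi)D$ with $D$ invertible.*

The norm of $\Xi$ may be large. The analysis needs only that its products with the noise of neighboring blocks are small and centered.

**Theorem 3 (Upper bound).** *Under Assumption 1 and for $4T_c\le T\le T_*$, Algorithm 1 satisfies, for every admissible sequence,*
$$\mathbb E\,\tau(\hat U)\le C(T/T_*)^{4/5}\qquad\text{and}\qquad\mathbb E\,d(\hat U,U_T)\le C\epsilon.$$

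Since $\tau\le2$, Theorems 1 and 3 give
$$\mathcal R^*(T)\asymp\min\Big\{1,\ \big(T^4\gamma^6\,kp\,v^2\big)^{1/5}\Big\}$$
for all $k\ge2$ and $T\ge4T_c$ under Assumption 1. The block size that attains this rate *decreases* with the horizon, as $T^{-1/5}$. The proofs are in Appendices C and D.

## 6 Lifetime of the orientation

Small loops produce only rotations of determinant one, so they cannot reverse the orientation. Define
$$\mathcal E^*(T)=\inf_{\hat U}\sup_{\mathrm{Tu}(\delta,\Gamma)}\mathbb P\big(\det(U_T^\top\hat U)\le0\big),\qquad\mathcal I=\pi\log\cosh\Big(\frac14\log\Big(1+\frac\delta{\sigma^2}\Big)\Big).$$

**Theorem 4 (Sharp threshold).** *Fix $k\ge1$, $\delta$, $\sigma$, $\mu$ and $\kappa>0$. Let $\Gamma\to0$ with $p\Gamma\to0$, and put $T=\lfloor e^{\kappa/\gamma}\rfloor$. Then $\mathcal E^*(T)\to0$ if $\kappa<\mathcal I$, and $\mathcal E^*(T)\to1/2$ if $\kappa>\mathcal I$.*

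The cheapest confusion is between a quarter turn to the left and a quarter turn to the right, both at full speed. They end at the same subspace with opposite orientations. Appendix E shows that no other confusion has a smaller exponent.

## 7 Conclusion

In the regimes above, a drifting subspace remains trackable at all horizons, its orientation for exponentially long, and its basis (when $k\ge2$) for only polynomially long. We have not treated nearly noiseless data or unknown parameters. The estimator in Theorem 4 uses exhaustive search, and we do not know whether a streaming algorithm attains $\mathcal I$.

## A Preparation for Detailed Proofs

The constants $c,C$ do not depend on $c_0$, which is chosen last. We use the following standard facts. The first three are in [14].

- A Lipschitz function of a standard Gaussian vector is sub-Gaussian about its mean, with parameter at most $C$ times its Lipschitz constant.
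- For $n$ independent centered Gaussian vectors in $\mathbb R^m$, with $m\le n$ and covariances of norm at most one, the sample second moment is within $C\sqrt{(m+x)/n}$ of its mean with probability at least $1-2e^{-x}$, for $0\le x\le n$.
- For a fixed matrix $S$ and a standard Gaussian matrix $G$ with $m$ columns, $\mathbb E\|SG\|\le C(\|S\|_F+\sqrt m\|S\|)$ (Chevet's inequality).
- For invertible $k\times k$ matrices, by [15],
$$\|\mathrm{pol}(Q)-\mathrm{pol}(Q')\|\le\frac{2\|Q-Q'\|}{s_k(Q)+s_k(Q')}.\tag{3}$$

**Lemma 2 (Scales).** *Under Assumption 1, $T_*\ge\epsilon^{-5/2}T_c$. For $T_c\le T\le T_*$,*
$$B_*\le\bar B\le T_c,\qquad r=T\bar B\gamma^2,\qquad r^2=Tkpv^2/\bar B^3.$$
*Every $n\ge B_*$ satisfies*
$$n\ge c_0^{-1/2}k\bar v,\qquad kv/n\le n\gamma,\qquad e^{-cn/\bar v}\le C(n\gamma)^3.$$

*Proof.* The first inequality follows from $k\le p$, and the identities follow by substitution. The quantity $\bar B$ decreases in $T$, from $(k/p)^{1/5}T_c$ at $T_c$ to $B_*$ at $T_*$.

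The two parts of Assumption 1 give $B_*^2\ge k^2v^2/c_0$ and $B_*^2\ge(k+\log(1/\gamma))^2/c_0$. Also $n^2\gamma\ge\sqrt{kp}\,v\ge kv$. For the last claim, use $e^{-cn/v}\le C(v/n)^3$ when $v\ge1$, and $e^{-cn}\le\gamma^3$ when $v<1$. ∎

**Lemma 3 (Transport).** *For an admissible sequence and $s\le t$,*
$$\|P_t-P_s\|\le\gamma(t-s),\qquad\|U_t-U_s\|\le\sqrt2\gamma(t-s),\qquad\|U_s^\top U_t-I\|\le\gamma^2(t-s)^2.$$

*Proof.* The first bound follows from $P_s^\perp P_t=P_s^\perp(M_t-M_s)M_t^+$.

The matrix $C_j=U_{j-1}^\top U_j=(U_{j-1}^\top P_jU_{j-1})^{1/2}$ is symmetric, with spectrum in $[1-\gamma^2,1]$. Hence $\|U_j-U_{j-1}\|^2=2\|I-C_j\|\le2\gamma^2$, which gives the second bound. Finally,
$$U_s^\top(U_j-U_{j-1})=(U_s-U_{j-1})^\top(U_j-U_{j-1})+C_j-I$$
has norm at most $(2(j-1-s)+1)\gamma^2$. Sum over $s<j\le t$. ∎

**Lemma 4 (Loop).** *Let $a,b\in\mathbb R^k$ be orthonormal, $B\ge3$ and $0<\alpha\le\min\{1/2,B\gamma/20\}$. There are $z_0,\dots,z_B\in\mathbb R^k$, with $z_0=z_B=0$ and $\|z_i\|\le\alpha$, such that for every unit $w\perp\mathrm{ran}(U_0)$ the sequence*
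$$A_i=\sqrt\delta\,(U_0+wz_i^\top)$$
*is admissible and transports $U_0$ to $U_0R$. Here $R$ rotates the oriented plane $(a,b)$ by an angle $\theta$ that depends only on $\alpha$, and $\alpha^2/3\le|\theta|\le\alpha^2/2$.*

*Proof.* Traverse the triangle $0\to\alpha a\to\alpha b\to0$, with at least $\lfloor B/3\rfloor\ge B/5$ equal steps on each side. Then $A_i^\top A_i=\delta(I+z_iz_i^\top)$ and
$$\|M_i-M_{i-1}\|\le\delta(1+2\alpha)\|z_i-z_{i-1}\|\le10\sqrt2\,\delta\alpha/B\le\Gamma.$$

All motion takes place in $\mathrm{span}(U_0a,U_0b,w)$. There the signal subspace is the plane with normal $w-U_0z_i$. The unit normal traces a geodesic triangle on the two-sphere. Each principal rotation is a rotation about the intersection of two successive planes, so it is parallel transport on that sphere.

By Gauss–Bonnet, $|\theta|$ is the area of the spherical triangle. This area is the integral of $(1+\|z\|^2)^{-3/2}$ over the planar triangle, which gives the stated bounds. In the coordinates $(U_0a,U_0b,w)$, the construction does not depend on $a,b,w$. ∎

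Transport commutes with right multiplication by orthogonal matrices. Thus $L$ such loops, with arbitrary choices of $w$, carry $U_0$ to $U_0R^L$.

**Lemma 5 (Nets).** *Let $N$ be a random $m\times k$ matrix with $m\ge k$. Suppose $\mathbb Ee^{\theta y^\top Nw}\le e^{\theta^2\omega^2}$ for all unit $y,w$ and all $|\theta|\le c\sqrt m/\omega$. Then $\mathbb E\|N\|^2\le Cm\omega^2$. If the hypothesis holds for every $\theta$, then $\mathbb P(\|N\|>C\omega\sqrt{m+x})\le e^{-x}$.*

*Proof.* Taking $1/4$-nets of both spheres gives $\mathbb Ee^{\theta\|N\|/2}\le9^{2m}e^{\theta^2\omega^2}$ for admissible $\theta>0$. Apply Markov's inequality with $\theta=c\sqrt m/\omega$ and integrate the tail. For the second claim take $\theta=\sqrt{m+x}/\omega$. ∎

## B Proofs of Theorems 1 and 2

### B.1 Constructing the hypotheses

For Theorem 1 we may assume $T\le T_*$. Otherwise we use the construction for horizon $\lfloor T_*\rfloor\ge4T_c$ and then keep $A_t$ fixed.

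Set $B=\lceil\bar B\rceil$, $L=\lfloor T/B\rfloor$ and $\alpha=\kappa B\gamma$, where $\kappa\le1/20$ is a small absolute constant. Lemma 2 gives $B\ge\max\{3,v\}$ and $B\gamma\le2\epsilon\le1$.

Fix a unit vector $a\in\mathbb R^k$. By a volume bound, there is a $1/2$-separated set of $J\ge2$ unit vectors $b\perp a$ with $\log J\ge ck$. Under hypothesis $b$, run $L$ loops from Lemma 4 and then stay at $\sqrt\delta\,U_0$. Identify $\mathrm{ran}(U_0)^\perp$ with $\mathbb R^m$, where $m=p-k\ge p/2$. For each loop, draw $w$ independently and uniformly from $\{\pm m^{-1/2}\}^m$.

Let $Q_b$ be the resulting law of the data, and let $Q_0$ be the law when $A_t\equiv\sqrt\delta\,U_0$. Whatever the vectors $w$ are, $U_T=U_0R_b$. The matrix $R_b$ rotates $(a,b)$ by an angle of magnitude $\Theta=L|\theta|\in[\kappa^2r/6,\kappa^2r]$. Evaluating at $a$ gives
$$\|R_b-R_{b'}\|\ge\tfrac12\sin\Theta\qquad(b\ne b').\tag{4}$$

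### B.2 Bounding the divergence

Consider one loop. Write $x_i=A_ih_i+\sigma g_i$ and $\lambda=\delta/\sigma^2$, so that $v=(1+\lambda)/\lambda^2$.

The vectors $y_i=U_0^\top x_i$ are independent of $w$ and have the same law under $Q_b$ and $Q_0$. The other coordinates, divided by $\sigma$, form the matrix $w\xi^\top+G$. Here $G$ is standard Gaussian and $\xi_i=\sqrt\lambda\,z_i^\top h_i$. Under $Q_0$ they form $G$ alone.

Given $(y_i)$, the $\xi_i$ are independent $\mathcal N(\bar\xi_i,\omega_i)$ variables, where
$$\omega_i=\frac{\lambda\|z_i\|^2}{1+\lambda},\qquad\bar\xi_i\sim\mathcal N(0,\|z_i\|^2/v).$$
In particular $\omega_i\le\alpha^2\le1/4$ and $\omega_i^2\le\alpha^4/v$.

Let $(w',\xi')$ be a conditionally independent copy of $(w,\xi)$, and put $\rho=\langle w,w'\rangle$. The conditional chi-square divergence satisfies
$$1+\chi^2=\mathbb E\,e^{\rho\langle\xi,\xi'\rangle}=\mathbb E_\rho\prod_i\frac{\exp\big(\rho\bar\xi_i^2/(1-\rho\omega_i)\big)}{\sqrt{1-\rho^2\omega_i^2}}\le\mathbb E_\rho\,e^{\rho S+\rho^2S'},$$
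where $S=\|\bar\xi\|^2$, $\bar S=B\alpha^2/v$ and $S'=\alpha^2(2S+\bar S)$.

The overlap $\rho$ is an average of $m$ independent signs, so $\mathbb Ee^{2S\rho}\le e^{2S^2/m}$. If $S'\le m/8$, then
$$\mathbb Ee^{2S'\rho^2}\le(1-4S'/m)^{-1/2}\le e^{4S'/m}.$$
Otherwise this expectation is at most $e^{2S'}\le e^{16S'^2/m}$. Cauchy–Schwarz now yields
$$\log(1+\chi^2)\le(S^2+2S'+8S'^2)/m.$$

We have $\mathbb ES\le\bar S$ and $\mathbb ES^2\le3\bar S^2$. Also $\alpha^2\le\bar S$, because $B\ge v$. Use $\mathrm{KL}\le\log(1+\chi^2)$, average over $(y_i)$, and sum over the independent loops:
$$\mathrm{KL}(Q_b\|Q_0)\le\frac{CL\bar S^2}p\le\frac{C\kappa^4TB^5\gamma^4}{pv^2}\le C\kappa^4k.$$
Choose $\kappa$ so that this is at most $\frac1{16}\log J$.

### B.3 Proving Theorem 1

With $b$ uniform, every test errs with probability at least $1/4$. This follows from Fano's inequality when $J\ge4$ and from Pinsker's inequality when $J\le3$.

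If $U_0^\top\hat U$ is invertible, then $\tau(\hat U)=\|\mathrm{pol}(U_0^\top\hat U)-R_b\|$. Otherwise $\tau=2$. By (4), the test that selects the nearest $R_b$ can err only when $\tau\ge\frac14\sin\Theta$. Thus the average of $\mathbb E\tau$ over our admissible sequences is at least $\frac1{16}\sin\Theta\ge cr$. ∎

### B.4 Proving Theorem 2

Take $L=\lfloor T/B\rfloor$ and $\alpha=\min\{B\gamma/20,1/(2\sqrt L)\}$, and fix $a,b,w$. One sequence runs the loop $(z_i)$ in every complete block. The other runs the reversed loop $(z_{B-i})$. Both then stay fixed.

Since $z_0=z_B$, each block contains the same multiset of covariances under the two sequences. The estimator therefore has the same law under both.

The terminal frames are $U_0R^L$ and $U_0R^{-L}$. The angle $\Theta=L|\theta|$ satisfies $c\min\{1,TB\gamma^2\}\le\Theta\le1/8$. The two expected twists sum to at least $\|R^L-R^{-L}\|=2\sin\Theta$. ∎

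## C Proof of Lemma 1

### C.1 Regular factors

Let $P=UU^\top$, and let $S$ have columns $A_th_t$. Call $(h_t)$ regular if
$$\tfrac1nU^\top SS^\top U\succeq\tfrac12I,\quad\|S\|\le C\sqrt n,\quad\|P^\perp S\|\le Cn\gamma\sqrt n,\quad\|S\|_F\le C\sqrt{kn}.\tag{5}$$
Each condition fails with probability at most $Ce^{-cn}$, as we now check.

The first follows from sample covariance concentration, since $U^\top M_tU\succeq(1-n\gamma)I$, $n\gamma\le3\epsilon$ and $n\ge c_0^{-1/2}k$. The last follows from Gaussian concentration.

For the other two, let $H$ have $n$ independent centered Gaussian columns whose covariances have rank at most $k$ and norm at most one. For unit $w$, the covariance of $Hw$ has trace at most $k$ and norm at most one. Hence $\mathbb P(\|Hw\|>\sqrt k+x)\le e^{-cx^2}$. A net of size $5^n$ gives $\|H\|\le C\sqrt n$ with probability at least $1-e^{-n}$. Apply this to $S/\sqrt\mu$ and, using Lemma 3, to $P^\perp S/(\sqrt\mu\,n\gamma)$.

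Now fix regular factors and put $\bar Y=\frac1nSS^\top V$. By (5),
$$s_k(U^\top\bar Y)\ge\sqrt3/4-Cn\gamma\ge1/3,\qquad\|P^\perp\bar Y\|\le Cn\gamma.$$
Consequently the map $\Phi(Y')=P^\perp Y'(U^\top Y')^{-1}$ has first and second derivatives bounded by $C$, in operator norm, on the ball $\|Y'-\bar Y\|\le1/6$. Also $\|\Phi(\bar Y)\|\le Cn\gamma$.

### C.2 Splitting the noise

Let $G$ have columns $g_t$. Let $\Pi$ project onto $\mathrm{ran}(U)+\mathrm{ran}(V)$, which has dimension at most $2k$. Put $X_0=S+\sigma\Pi G$ and $Y_0=\frac1nX_0X_0^\top V-\sigma^2V$. Then
$$Y=Y_0+\frac\sigma n\Pi^\perp GX_0^\top V,$$
$$Z:=Y_0-\bar Y=\frac\sigma n\big(SG^\top V+\Pi GS^\top V\big)+\sigma^2\Big(\frac1n\Pi GG^\top\Pi-\Pi\Big)V.$$

Recall that $v=\sigma^2+\sigma^4$. The standard facts of Appendix A and (5) give $\mathbb EZ=0$, $\mathbb E\|Z\|^2\le Ckv/n$, and
$$\mathbb P\big(\|Z\|>C\sqrt{v(k+x)/n}\big)\le Ce^{-x}\qquad(0\le x\le n).$$
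Define $\mathcal G=\{\|Z\|\le1/6,\ \|\Pi G\|\le3\sqrt n\}$. This event depends only on $\Pi G$, and $\mathbb P(\mathcal G^c)\le Ce^{-cn/\bar v}\le1/2$.

On $\mathcal G$, the matrix $D=U^\top Y=U^\top Y_0$ satisfies $\|D^{-1}\|\le6$, and
$$YD^{-1}=U+\Phi(Y_0)+\frac\sigma n\Pi^\perp GX_0^\top VD^{-1}.\tag{6}$$
Set $\Delta=\mathbb E[\Phi(Y_0)\mid\mathcal G]$. Set $\Xi=YD^{-1}-U-\Delta$ on $\mathcal G$, and $\Xi=0$ elsewhere. Both matrices are annihilated by $U^\top$.

### C.3 Bias and fluctuation

Since $\mathbb EZ=0$,
$$\|\mathbb E[Z\mid\mathcal G]\|\le2\,\mathbb E[\|Z\|\mathbf 1_{\mathcal G^c}]\le\mathbb E\|Z\|^2+\mathbb P(\mathcal G^c).$$
A second-order expansion of $\Phi$ at $\bar Y$, followed by Lemma 2, gives
$$\|\Delta\|\le C\big(n\gamma+kv/n+\mathbb P(\mathcal G^c)\big)\le Cn\gamma.$$

Fix unit vectors $y,w$. On $\mathcal G$ we have $\|X_0\|\le C(1+\sigma)\sqrt n$. Hence $y^\top\Phi(Y_0)w$ is a $C\sqrt{v/n}$-Lipschitz function of $\Pi G$ on $\mathcal G$, in Frobenius norm. Extend it to the whole space with the same Lipschitz constant.

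The extension is sub-Gaussian with variance parameter $Cv/n$. Conditioning on an event of probability at least $1/2$ and recentering change this parameter by at most a constant factor.

Given $\Pi G$ in $\mathcal G$, the last term of (6), tested against $y,w$, is a centered Gaussian of variance at most $Cv/n$. Multiplying the two moment generating function bounds proves (2) conditionally on $\mathcal G$. Since $\Xi=0$ elsewhere, (2) holds unconditionally. ∎

## D Proof of Theorem 3

Rescale so that $\delta=1$. Put $\beta=B\gamma$ and $\zeta=v/B$. The long blocks have length $qB\in[T_c,3T_c]$. Lemma 2 gives
$$\beta\le2\epsilon,\qquad L\beta^2\le2r,\qquad Lkp\zeta^2\le r^2,\qquad\epsilon\beta\le2r,\qquad\epsilon^2k\zeta\le r^2.\tag{7}$$
For the last inequality, $pv=\epsilon^2T_c$ gives $\epsilon^2k\zeta/r^2\le\bar B^2/(TT_c)\le1$.

There are at most $2L$ short and complete long blocks. Events of probability $Ce^{-cB/\bar v}$ per block therefore have total probability at most
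$$CL\beta^3\le Cr\epsilon.\tag{8}$$
This is negligible for both claims. We may thus condition on factors that are regular in all these blocks.

Let $\mathcal F_\ell$ be generated by the noise up to time $\ell B$, and let it be trivial for $\ell\le0$. Because the pilot is delayed by one long block, the pilot used in short block $\ell$ is $\mathcal F_{\ell-2}$-measurable.

### D.1 The pilot

Call $V_{(i)}$ *valid* if $d(V_{(i)},U_t)\le1/2$ throughout long block $i$. Apply Lemma 1, conditionally on the past, to every short or complete long block with a valid pilot. For other blocks, set $\Delta=\Xi=0$ and let $\mathcal G$ be the sure event. We use subscripts $\ell$ for short blocks and $(i)$ for long ones.

Since $pv/(qB)\le\epsilon^2$, Lemma 5 gives $\mathbb E\|\Xi_{(i)}\|\le C\epsilon$ and $\mathbb P(\|\Xi_{(i)}\|>1/4)\le e^{-cB/\bar v}$. Let $\mathcal H$ be the event that every $\mathcal G$ occurs and every $\|\Xi_{(i)}\|\le1/4$. By (8), $\mathbb P(\mathcal H^c)\le Cr\epsilon$.

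The first two pilots are valid by Lemma 3. If $U^\top X=0$, the distance between $\mathrm{ran}(U+X)$ and $\mathrm{ran}(U)$ is at most $\|X\|$. So on $\mathcal H$, validity of $V_{(i)}$ implies
$$d(V_{(i+2)},U_t)\le C\epsilon+\|\Xi_{(i)}\|\le1/2$$
throughout long block $i+2$. By induction, all pilots are valid on $\mathcal H$.

Let $V=V_{(i)}$ be the last pilot used. Put $e=C\epsilon+\|\Xi_{(i-2)}\|$, omitting the second term if $i\le2$. Then $e$ is $\mathcal F_{L-1}$-measurable, and
$$\mathbb Ee\le C\epsilon,\qquad d(V,U_t)\le e\le\tfrac12\quad\text{on }\mathcal H\text{ for }LB\le t\le T.\tag{9}$$
Since $\hat U$ and $V$ have the same span, the subspace bound follows.

### D.2 The recursion

Put $W_0=U_0$, $\Delta_0=\Xi_0=0$, and
$$W_\ell=U_{\ell B}+\Delta_\ell+\Xi_\ell,\qquad E_\ell=W_\ell^\top W_{\ell-1}-I.$$
Define $R_{-1}=R_0=I$ and, with pseudoinverses if needed,
$$R_\ell=(I+E_\ell)R_{\ell-1}\quad(\ell\text{ odd}),\qquad R_\ell=(I+E_\ell^\top)^{-1}R_{\ell-1}\quad(\ell\text{ even}).$$
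On $\mathcal H$ we have $Y_\ell=W_\ell D_\ell$. If also all $\|E_\ell\|\le1/2$, the matrices $D_\ell$ cancel in the update of $F$. Its final value is then $F=W_LR_L$.

The orthogonality in (2) and Lemma 3 give $\|E_\ell-H_\ell\|\le C\beta^2$, where
$$H_\ell=\Xi_\ell^\top a_\ell+b_\ell^\top\Xi_{\ell-1}+\Xi_\ell^\top\Xi_{\ell-1},$$
$$a_\ell=U_{(\ell-1)B}-U_{\ell B}+\Delta_{\ell-1},\qquad b_\ell=U_{\ell B}-U_{(\ell-1)B}+\Delta_\ell.$$
The matrices $a_\ell,b_\ell$ are $\mathcal F_{\ell-2}$-measurable and have norm at most $C\beta$. In particular $\mathbb E[H_\ell\mid\mathcal F_{\ell-2}]=0$.

Fix unit $y,w\in\mathbb R^k$. Integrating out $\Xi_\ell$ by (2) gives
$$\mathbb E[e^{\theta y^\top H_\ell w}\mid\mathcal F_{\ell-1}]\le\exp\Big(\theta y^\top b_\ell^\top\Xi_{\ell-1}w+C\theta^2\zeta\big(\beta^2+\|\Xi_{\ell-1}w\|^2\big)\Big).$$
For standard Gaussian $g\in\mathbb R^p$, we have $e^{\eta\|z\|^2}=\mathbb E_ge^{\sqrt{2\eta}\,g^\top z}$. So (2) also gives, for $0\le\eta\le c/\zeta$,
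$$\mathbb E[e^{\eta\|\Xi_{\ell-1}w\|^2}\mid\mathcal F_{\ell-2}]\le\mathbb E_ge^{C\eta\zeta\|g\|^2}\le e^{C\eta\zeta p}.$$
Put $\omega^2=\zeta\beta^2+p\zeta^2$. By Cauchy–Schwarz,
$$\mathbb E[e^{\theta y^\top H_\ell w}\mid\mathcal F_{\ell-2}]\le e^{C\theta^2\omega^2}\qquad(|\theta|\le c/\zeta).\tag{10}$$

Since $\sqrt k/\omega\le1/\zeta$, Lemma 5 applies and gives $\mathbb E\|H_\ell\|^2\le Ck\omega^2$. By (7) and $2k\zeta\beta^2\le k^2\zeta^2+\beta^4$, we have $Lk\omega^2\le Cr^2$. Hence
$$\sum_\ell\mathbb E\|E_\ell\|^2\le Cr^2.\tag{11}$$

### D.3 Bounding the product

Let $K_j=H_j$ for odd $j$ and $K_j=-H_j^\top$ for even $j$. Define
$$N_\ell=\sum_{j\le\ell}K_jR_{j-2}\,\mathbf 1\{\|R_{j-2}\|\le2\}.$$
The odd terms and the even terms each form a martingale. For each of them, iterate (10), apply Lemma 5 to the final value, and apply Doob's inequality to the norm. This yields
$$\mathbb E\max_\ell\|N_\ell\|^2\le CLk\omega^2\le Cr^2.$$
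For a large constant $C_1\ge4$, put
$$\Lambda=\max_\ell\|N_\ell\|+C_1\Big(L\beta^2+\sum_\ell\|E_\ell\|^2\Big).$$
By (7), (11) and $r\le1$, we have $\mathbb E\Lambda\le Cr$.

Suppose $\Lambda\le1$, so that all $\|E_j\|\le1/2$. We show by induction that $\|R_\ell-I\|\le\Lambda$. If this holds before $\ell$, then the earlier $R_j$ have norm at most two. With $E_0=0$, for $1\le j\le\ell$ we obtain
$$\|R_j-R_{j-1}-K_jR_{j-1}\|\le C(\beta^2+\|E_j\|^2),\qquad\|R_{j-1}-R_{j-2}\|\le4\|E_{j-1}\|.$$
Since $\|K_j\|\le\|E_j\|+C\beta^2$, it follows that
$$\|R_j-R_{j-1}-K_jR_{j-2}\|\le C\big(\beta^2+\|E_j\|^2+\|E_{j-1}\|^2\big).$$
Summing over $j\le\ell$ completes the induction.

### D.4 Proving the theorem

Put $Q=V^\top U_T$. On $\mathcal H$, (9) gives $s_k(Q)\ge1/2$. We have $U_T^\top\hat U=Q^\top\mathrm{pol}(V^\top F)$, whereas $Q^\top\mathrm{pol}(Q)$ is positive definite and so has polar factor $I$. Two applications of (3) give
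$$\tau(\hat U)\le16\|V^\top F-Q\|.$$
If $V^\top F$ is singular, the right side is at least eight and the inequality is trivial. Thus, on $\mathcal H\cap\{\Lambda\le1\}$,
$$\tau(\hat U)\le16\Lambda+32\|V^\top(W_L-U_T)\|.$$

Split $V$ along $P_{LB}$ and $P_{LB}^\perp$. Since $T-LB<2B$, Lemma 3, (2) and (9) give, on $\mathcal H$,
$$\|V^\top(W_L-U_T)\|\le C(\beta^2+e\beta)+\|(P_{LB}^\perp V)^\top\Xi_L\|.$$
The event $\{d(V,U_{LB})\le e\}$ belongs to $\mathcal F_{L-1}$ and contains $\mathcal H$. On it, Lemma 5 bounds the conditional mean of the last term by $Ce\sqrt{k\zeta}$.

Finally, $\mathbb P(\Lambda>1)\le\mathbb E\Lambda\le Cr$. By (7), (8) and (9),
$$\mathbb E\tau(\hat U)\le C\big(r+\beta^2+\epsilon\beta+\epsilon\sqrt{k\zeta}\big)\le Cr.\qquad∎$$

## E Proof of Theorem 4

In this appendix, implied constants may depend on all fixed parameters.

### E.1 The cost of an angle

The Bhattacharyya distance between densities is $-\log\int\sqrt{ff'}$. It adds over independent samples and cannot increase when the data are projected. Put
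$$\varphi(\psi)=\frac12\log\Big(1+\frac{\sin^2\psi}{4v}\Big).$$

Consider two admissible covariances whose signal subspaces have largest principal angle $\psi>0$. Project onto the plane spanned by the corresponding principal vectors $u_1,u_2$. The other principal vectors are orthogonal to this plane. So the projected covariances are $\sigma^2(I+\lambda_ju_ju_j^\top)$ with $\lambda_j\ge\delta/\sigma^2$. Their Bhattacharyya distance is
$$\frac12\log\frac{1+\frac12(\lambda_1+\lambda_2)+\frac14\lambda_1\lambda_2\sin^2\psi}{\sqrt{(1+\lambda_1)(1+\lambda_2)}}\ \ge\ \varphi(\psi).\tag{12}$$
The inequality uses the arithmetic–geometric mean inequality and the monotonicity of $\lambda/\sqrt{1+\lambda}$. It is an equality when $\lambda_1=\lambda_2=\delta/\sigma^2$.

The identity $\int_0^{\pi/2}\log(1+a\sin^2\psi)\,d\psi=\pi\log\frac{1+\sqrt{1+a}}2$, together with $\sqrt{1+1/(4v)}=\cosh\big(\frac12\log(1+\delta/\sigma^2)\big)$, gives
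$$\int_0^{\pi/2}\varphi=\mathcal I.$$

### E.2 Impossibility for $\kappa>\mathcal I$

Let $n=\lceil\pi/(2\gamma)\rceil$ and $A_t=\sqrt\delta\,U_t$. Keep $k-1$ columns fixed, and move the last in a fixed plane orthogonal to them. In each of $L=\lfloor T/n\rfloor$ segments, turn it at constant speed by $\pm\pi/2$, with independent fair signs. Then stay fixed.

These sequences are admissible. The subspaces at the ends of segments do not depend on the signs, so the data in each segment depend only on its own sign. Changing one sign negates the last column of $U_T$. Recovering the orientation therefore requires guessing the product of the signs.

Let $f_\pm$ be the two densities for one segment, and put $m=\int\min\{f_+,f_-\}$. The signs are independent given the data, and each posterior mean has expected absolute value $1-m$. The Bayes error for their product is thus $\frac12\big(1-(1-m)^L\big)$.

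The Bhattacharyya distance between $f_+$ and $f_-$ is
$$\sum_{i=1}^n\varphi(\pi i/n)=(\mathcal I+o(1))/\gamma.$$
Under the probability density proportional to $\sqrt{f_+f_-}$, the variable $Z=\log(f_+/f_-)$ is a sum of $n$ independent terms of bounded variance. Each term is symmetric, by the reflection that exchanges the two signal lines. Jensen's inequality gives
$$m=\int\sqrt{f_+f_-}\,e^{-|Z|/2}\ge\exp\big(-(\mathcal I+o(1))/\gamma-O(\sqrt n)\big).$$
Hence $Lm\to\infty$, and the Bayes error tends to $1/2$. A uniformly random frame has error $1/2$, so $\mathcal E^*(T)\to1/2$.

### E.3 Fitting one window

Fix $K\ge1$ and $\zeta>0$, and consider a window of $n=\lceil K/\gamma\rceil$ samples. For a fitted admissible sequence, let $\psi_t$ be the largest principal angle between its subspace and the true one. Define its *cost* as $\gamma\sum_t\varphi(\psi_t)$.

We construct a fit such that, for small $\gamma$ and uniformly over the truth,
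$$\mathbb P(\text{cost}\ge x)\le e^{-(x-\zeta)/\gamma}\qquad(0<x\le\mathcal I).\tag{13}$$

For fixed $\rho>0$, the admissible sequences on the window have a $\rho$-net of size $e^{O(p)}$ in the metric $\max_t\|M_t-M_t'\|$. To obtain it, discretize the rank-$k$ matrices at $O(1)$ equally spaced times, and choose one admissible sequence from each nonempty cell. Our fit maximizes the likelihood over this net.

Let $f$ be the true density, and let $f_0$ belong to a net point within distance $\rho$. At each time, their covariances differ by a matrix of rank at most $2k$ and norm at most $\rho$. For $j=2\mathcal I/\zeta$ and small $\rho$, Gaussian integration therefore gives $\mathbb E(f/f_0)^j\le e^{C_j\rho n}$, with $C_j$ independent of $\rho$ and $p$. Choosing $\rho$ small and applying Markov's inequality yields
$$\mathbb P(f_0<e^{-\zeta/\gamma}f)\le e^{-\mathcal I/\gamma}.$$

If $f'$ belongs to a net point of cost at least $x$, then (12) and Markov's inequality for $\sqrt{f'/f}$ give
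$$\mathbb P(f'\ge e^{-\zeta/\gamma}f)\le e^{(\zeta/2-x)/\gamma}.$$
Since $p=o(1/\gamma)$, a union bound proves (13).

### E.4 Joining the windows for $\kappa<\mathcal I$

Choose $\eta\in(0,1/10)$ and $x_1$ with $\kappa<x_1<\int_\eta^{\pi/2}\varphi$. Set
$$x_0=\tfrac14\int_0^\eta\varphi,\qquad K=\max\{1,10\mathcal I/\varphi(\eta)\},\qquad0<\zeta<\min\{x_0,x_1-\kappa\}.$$
Fit every window $\{s+1,\dots,s+n\}$, for $0\le s\le T-n$. By (13), with probability tending to one, all windows have cost below $x_1$, and the first and last have cost below $x_0$. We work on this event.

Call a time *accurate* for a window if $\psi_t\le\eta$. By the choice of $K$, each window has at most $n/10$ inaccurate times.

The largest principal angle is a metric, since it is the angular Hausdorff distance between the unit spheres of the subspaces. Hence
$$|\psi_t-\psi_{t-1}|\le2\arcsin\gamma.\tag{14}$$
By (14), a single inaccurate time forces a cost of at least $\frac12\int_0^\eta\varphi-o(1)>x_0$. So all times in the first and last windows are accurate.

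In each window, transport an arbitrary frame $\hat U_t$ along the fitted sequence. We claim that $\det(U_t^\top\hat U_t)$ has the same sign at all accurate times.

By Lemma 3, the matrix $U_t^\top\hat U_t$ changes by at most $3\gamma$ per step. A change of sign thus requires a time at which $\cos\psi_t=s_k(U_t^\top\hat U_t)\le3\gamma$. The angle must then rise from at most $\eta$ to $\pi/2-o(1)$ and return. By (14), this costs at least $\int_\eta^{\pi/2}\varphi-o(1)>x_1$, a contradiction. Call the common sign the *sign of the window*.

Suppose $t$ is accurate for two adjacent windows, with fitted frames $\hat U_t$ and $\hat U_t'$. Then
$$\hat U_t^\top\hat U_t'=(\hat U_t^\top U_t)(U_t^\top\hat U_t')+\hat U_t^\top P_t^\perp\hat U_t'.$$
The first term has least singular value at least $\cos^2\eta$. The second has norm at most $\sin^2\eta<\cos^2\eta$. So the sign of the observable quantity $\det(\hat U_t^\top\hat U_t')$ is the product of the two window signs.

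A majority vote over the $n-1$ common times therefore recovers this product. The sign of the first window is that of $\det(U_0^\top\hat U_1)$, which is observable. We thus recover the sign of the last window. Output its frame $\hat U_T$, negating one column if that sign is negative. Since time $T$ is accurate, the output has the correct orientation. ∎
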